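# Short Proofs of Feasibility Results for Hierarchical Clustering With Instance and Cluster Level Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical clustering under constraints needs a starting partition that satisfies all the constraints, with no restriction on the number of clusters. Davidson and Ravi showed that deciding whether such a partition exists is **NP**-complete when must-link, cannot-link and ε constraints occur together. We give a proof of a few lines. Three extra nodes let the must-link and ε constraints limit the number of clusters to three, and the problem then becomes graph 3-coloring. The proof applies even when the distances are 1 or 2 and the must-link pairs are disjoint. A second short reduction, with overlapping must-link pairs, gives **NP**-completeness for points on a line. We also shorten the proof of their theorem that, for symmetric distances, two nested feasible clusterings can be joined by feasible clusterings of every intermediate size.

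## 1. INTRODUCTION AND MOTIVATION

Background knowledge about a data set is often supplied to a clustering algorithm as constraints. A **must-link** (ML) constraint places two given nodes in the same cluster, and a **cannot-link** (CL) constraint places them in different clusters [11]. The **ε-constraint** [3] asks that every node that is not alone in its cluster be within distance ε of another node of that cluster. A clustering that meets all the given constraints is called *feasible*.

When the number of clusters is bounded in the input, CL constraints alone make feasibility **NP**-complete, since they express graph coloring [3, 9]. Hierarchical clustering imposes no such bound, so CL constraints alone can be met with singleton clusters. Davidson and Ravi [2] showed that any two of the three constraint types can be handled in polynomial time in this setting. Their main theorem [2, Theorem 2.2] is that the three types together make feasibility **NP**-complete.

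Their proof starts from One-in-Three 3SAT with positive literals. It uses a gadget of nine nodes for each clause, which enforces that exactly one literal is true. They returned to the subject in [4], and the 2023 survey [7, Section 3.3] still reports a reduction from the same problem. We know of no simpler earlier proof. Our detailed comparison (Table 1) is with [2], as we have not examined the full text of [4].

| | Proof in [2] | Theorem 2.1 |
|---|---|---|
| Reduction from | Positive One-in-Three 3SAT | 3-Coloring |
| Nodes | One per variable, nine per clause | Two per vertex, plus three |
| Distances between distinct nodes | 1 or 2 | 1 or 2 |
| Largest group joined by ML constraints | 3 | 2 |
| Auxiliary claims | Two | None |

Table 1: Two Reductions to the Feasibility Problem

This paper makes the following contributions:

- We prove the main theorem of [2] by showing that ML and ε constraints can restore the missing bound on the number of clusters (Section 2.1).
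- We show that the problem is also **NP**-complete for integer points on a line (Section 2.2 and Appendix A).
- We reprove the other principal result of [2], its Theorem 6.1 on nested feasible clusterings under symmetric distances, without its auxiliary graph or spanning tree (Section 3).

Several ingredients are borrowed. Using graph edges as CL constraints comes from the work on a bounded number of clusters [3, 9]. Reading the ε-constraint as a choice among ML constraints is due to [3]. Forbidding complementary literal occurrences, as in Appendix A, is the idea of Karp's reduction to Clique [8]. The only results we use without proof are the **NP**-completeness of 3-Coloring and, in Appendix A, of 3SAT.

## 2. FEASIBILITY FOR HIERARCHICAL CLUSTERING

We study the following problem, denoted FHC as in [2].

**Instance:** A finite set $S$ of nodes, symmetric distances $d(x,y)\ge 0$, and a collection of constraints.

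**Question:** Does $S$ have a feasible partition, into any number of clusters?

A node $y\ne x$ is an **ε-neighbor** of $x$ if $d(x,y)\le\epsilon$. Thus the ε-constraint says that in a cluster with at least two nodes, each node has an ε-neighbor in that cluster. Singleton clusters are exempt.

### 2.1 Feasibility Under ML, CL and ε Constraints

We reduce from the following **NP**-complete problem [6].

**3-Coloring**

**Instance:** An undirected simple graph $G=(V,E)$.

**Question:** Is there a map $f:V\to\{1,2,3\}$ with $f(u)\ne f(v)$ for every edge $\{u,v\}\in E$?

**THEOREM 2.1.** *With ML, CL and ε constraints,* FHC *is **NP**-complete. This holds even if $\epsilon=1$, all distances between distinct nodes are 1 or 2, and no node is in more than one ML constraint.*

**Proof:** A proposed partition can be checked in polynomial time, so FHC is in **NP**.

Given $G=(V,E)$, let $S$ consist of the vertices $v\in V$, a copy $v'$ of each vertex, and three **anchors** $a_1,a_2,a_3$. The distance between an anchor and a non-anchor is 1, and every other distance between distinct nodes is 2. The constraints are as follows.

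(a) **ML-constraints:** $\{v,v'\}$ for each $v\in V$.

(b) **CL-constraints:** $\{u,v\}$ for each edge $\{u,v\}\in E$.

(c) **ε-constraint:** $\epsilon=1$.

The construction takes polynomial time. We show that this instance is feasible if and only if $G$ is 3-colorable.

**If part:** Given a 3-coloring $f$, take the three clusters
$$X_i=\{a_i\}\cup\{v,\,v' : f(v)=i\},\qquad i=1,2,3.$$
Each vertex is with its copy, and adjacent vertices are separated. The anchor $a_i$ and any other node of $X_i$ are ε-neighbors of each other, so the ε-constraint holds.

**Only if part:** Take a feasible partition and a vertex $v$. The cluster of $v$ contains $v'$, so it is not a singleton and must contain an ε-neighbor of $v$. That neighbor is an anchor. Choose an anchor $a_i$ in the cluster of $v$ and put $f(v)=i$. Adjacent vertices lie in different clusters, so their chosen anchors differ. Hence $f$ is a 3-coloring. □

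### 2.2 Feasibility for Points on a Line

The distances above form a metric, but they are not given by points in a Euclidean space of fixed dimension. A different reduction covers that case. Here the ML pairs are allowed to overlap.

**THEOREM 2.2.** *With ML, CL and ε constraints,* FHC *is **NP**-complete when the nodes are distinct integers, $d(x,y)=|x-y|$ and $\epsilon=3$.*

**Proof:** See Appendix A.

The paper [2] also considers the **δ-constraint**, which asks that nodes in different clusters be at distance at least δ. This is checkable in polynomial time, and with $\delta=1$ it holds for every partition in both of our constructions. Both theorems therefore remain true when all four constraint types are present.

## 3. CONSTRAINT DRIVEN HIERARCHICAL CLUSTERING

### 3.1 Preliminaries

A partition $D$ **refines** a partition $C$ if each cluster of $D$ lies inside a cluster of $C$. We then also say that $C$ **coarsens** $D$. As noted in [2], coarsening preserves ML constraints and refining preserves CL constraints.

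### 3.2 An Algorithm for the Intermediate Levels

The proof of Theorem 6.1 in [2] splits the coarser clustering, using the components and a spanning tree of an auxiliary graph. We merge the finer clustering instead. The two kinds of merge in Figure 1 appear in the proof of Lemma 4.1 of [2], which concerns the ε-constraint alone. Carrying them out inside one cluster of the coarser clustering takes care of the CL constraints too.

> **Input:** Feasible clusterings $C_1$ and $D$, where $D$ refines $C_1$ and $D\ne C_1$.
>
> **Output:** A feasible refinement of $C_1$, obtained by merging two clusters of $D$.
>
> **Algorithm:**
> 1. Choose a cluster $X$ of $C_1$ that contains at least two clusters of $D$.
> 2. If one of these is a singleton $\{x\}$, choose an ε-neighbor $y\in X$ of $x$ and merge $\{x\}$ with the cluster of $D$ containing $y$.
> 3. Otherwise, merge any two of them.

Figure 1: Algorithm for One Merge

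**THEOREM 3.1.** *Let $S$ have symmetric distances and be subject to ML, CL and ε constraints. Let $C_1$ and $C_2$ be feasible clusterings with $k_1<k_2$ clusters respectively, where $C_1$ coarsens $C_2$. Then a feasible clustering with $k$ clusters exists for every integer $k$ with $k_1\le k\le k_2$. Given $C_1$ and $C_2$, a nested sequence of such clusterings from $C_2$ to $C_1$ can be computed in polynomial time.*

**Proof:** Consider one call of the algorithm in Figure 1. The cluster $X$ exists because $D$ properly refines $C_1$. The neighbor $y$ in Step 2 exists because $|X|\ge2$ and $C_1$ is feasible.

The output coarsens $D$ and refines $C_1$, so it satisfies the ML and CL constraints. A node that was in a non-singleton cluster of $D$ still has its ε-neighbor. The only other nodes of the merged cluster are $x$ and possibly $y$ from Step 2, and by symmetry these are ε-neighbors of each other. So the output is feasible.

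Each call takes polynomial time and lowers the number of clusters by one. Starting with $D=C_2$ and making $k_2-k_1$ calls gives the required sequence. □

## 4. CONCLUSION

An ML constraint keeps a node out of a singleton cluster, and the ε-constraint then forces that node to share a cluster with one of its neighbors. If only three neighbors are available to all such nodes, at most three clusters can be used. The hardness of feasibility for hierarchical clustering thus has the same source as hardness for a bounded number of clusters, namely graph coloring. When the distances are symmetric and two nested feasible clusterings are already known, a single merging rule supplies all the levels between them.

## 6. APPENDIX A

**Proof of Theorem 2.2**

Membership in **NP** follows as before. We reduce from 3SAT, the **NP**-complete problem of deciding whether a conjunction of clauses, each a disjunction of three literals, is satisfiable [1, 5, 10]. Let the formula have $m$ clauses. By repeating a clause if necessary, we may assume $m\ge2$.

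For clause $j$, create the **clause point** $7j$ and the **literal points** $7j+1$, $7j+2$, $7j+3$, labeled by its three literals. The constraints are as follows.

(a) **ML-constraints:** $\{7j,\,7(j+1)\}$ for $1\le j<m$.

(b) **CL-constraints:** every pair of literal points labeled by a variable and its negation.

(c) **ε-constraint:** $\epsilon=3$.

The construction takes polynomial time. Points belonging to different clauses are at least 4 apart, so the ε-neighbors of a clause point are exactly its own three literal points. We show that this instance is feasible if and only if the formula is satisfiable.

**If part:** Given a satisfying assignment, choose for each clause one literal point with a true label. Put the chosen points and all clause points into one cluster, and leave the remaining points as singletons. The ML constraints hold. The CL constraints hold because two true literals are never complementary. Each clause point and its chosen literal point are ε-neighbors of each other, so the ε-constraint holds.

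**Only if part:** In a feasible partition, the ML constraints put all clause points in one cluster $X$, and $|X|\ge m\ge2$. By the ε-constraint, $X$ contains a literal point of every clause. By the CL constraints, no two labels in $X$ are complementary. Hence some assignment makes all these labels true, and it satisfies every clause. □
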